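# CAUSALITY AND TIME MARCHING FOR THE ISOTROPIC SPACE-TIME FINITE ELEMENT APPROXIMATION OF PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous Galerkin scheme of degree $m$ on simplicial space-time meshes for the distributed control of a linear parabolic equation in a convex polytope. We ask how far into the future the discrete state looks. For three classes of meshes we find a length $\ell$ such that the influence of a source on the state a time $d$ earlier is at most $C\ell e^{-cd/\ell}$. On quasi-uniform meshes, and away from the initial and final times, this influence is at least $c\ell$ for $d\le c\ell$. Meshes built from time layers have $\ell=1$, so on them the scheme does not become causal as $h\to0$. Meshes that are uniformly out of alignment with the planes $t=\mathrm{const}$ have $\ell=h^{2m/(2m+1)}$. For linear elements, moving the vertices of a layered mesh unevenly in time by $\epsilon h$, with $h\le\epsilon\le\epsilon_0$, gives $\ell=\max\{(h/\epsilon)^2,(\epsilon h)^{2/3}\}$. This equals $h$ for displacements of size $h^{3/2}$. One forward sweep over overlapping windows, longer than $\ell$ by a logarithmic factor, solves the global system to a prescribed tolerance. For strongly convex costs with Lipschitz derivatives, such sweeps can replace the global solves in the projected gradient algorithm.

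**Subject classification.** 49M25, 65M60, 65M55.

**Keywords.** parabolic optimal control, space-time finite elements, causality, weighted estimates, time marching

## 1. Introduction

Parabolic control problems can be discretized on simplicial meshes of the whole space-time cylinder, with the same continuous finite element space for trial and test functions. Li, Liu, Ma and Yan [8] proposed such a scheme in order to follow moving singularities of the control, and derived a posteriori estimates for it. Steinbach [11] analysed the closely related scheme with a strongly imposed initial condition, which was applied to optimal control in [7].

The comparison with the backward Euler method in [8] turns on one drawback: the global system cannot be solved by marching in time. The reason is that the discrete state depends on later values of the control. Loli, Sangalli and Tesini [9] observe oscillations travelling backward in time for spline discretizations of the heat equation, and they design a stabilization against them. Steinbrecher and Humer [12] report a similar effect for beams. The usual remedies are time slabs and upwinding, see the discussion in [1]. We know of no estimate of the range of this dependence for the unmodified scheme.

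In this paper we estimate that range. Let $\Lambda_h(s,d)$ be the largest $L^2$ norm, before time $s-d$, of a discrete state generated by a source of unit $L^2$ norm that vanishes before time $s$. The corresponding quantity for the differential equation is zero. For the following mesh classes, defined in Section 2, we prove that $\Lambda_h(s,d)\le C\ell e^{-cd/\ell}$.

| mesh | degree | $\ell$ |
|---|---|---|
| layered | $m\ge1$ | $1$ |
| unlayered | $m\ge1$ | $h^{2m/(2m+1)}$ |
| $\epsilon$-corrugated, $h\le\epsilon\le\epsilon_0$ | $m=1$ | $\max\{(h/\epsilon)^2,(\epsilon h)^{2/3}\}$ |

For every quasi-uniform mesh in these classes we also prove that $\Lambda_h(s,d)\ge c\ell$ when $T/4\le s\le 3T/4$ and $d\le c\ell$. Thus $\ell$ cannot be replaced by a length of smaller order.

The meshes that most resemble time stepping are therefore the least causal. Yet for linear elements, displacing their vertices by $h^{3/2}$ reduces the range from order one to a bounded number of element layers. The three classes are not exhaustive, and we do not prove a lower bound for $d\gg\ell$.

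The exponents have a heuristic explanation, on which the proofs do not rely. A layered mesh carries a sawtooth mode that travels backward, like the parasitic waves of centred difference schemes [14]. Stevenson and Westerdiep [13] used a sawtooth to show that the scheme of [11] is not uniformly stable in the natural norm. On a non-aligned mesh a function of $t$ alone acquires a spatial gradient when interpolated, as in the locking of anisotropic diffusion [2]. This damps the sawtooth. It also acts as a viscosity of size $h^{2m}\partial_t^{2m+2}$, which balances $\partial_t$ on the scale $h^{2m/(2m+1)}$.

The upper bound uses exponential weights and superapproximation. We take this technique from Nitsche and Schatz [10] and from the local analysis of stabilized methods for convection [6, 3]. Here there is no stabilization term, and the control of time derivatives has to come from the geometry of the mesh.

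Section 2 describes the scheme and the meshes. The upper and lower estimates are proved in Sections 3 and 4. Section 5 gives the marching algorithm and applies it to the control problem.

Let $\Omega\subset\mathbb R^n$ be a bounded convex polytope and $Q=\Omega\times(0,T)$. The symbol $\nabla$ denotes the gradient in $x$ only. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. Norms on other sets carry a subscript, and $\|\cdot\|_{\infty,\tau}$ is the maximum norm on $\tau$. For a time interval $J$, $\|\cdot\|_J$ is the norm of $L^2(\Omega\times J)$, and $\Pi_J$ is the $L^2(J)$ projection, for fixed $x$, onto polynomials in $t$ of degree at most $m$. The set $J^*$ consists of the points of $(0,T)$ within $3h$ of $J$.

Constants $c,C$ may depend on the data, on $m$, on shape regularity and on the fixed constants $\gamma\in(0,1]$, $M\ge1$ and $C_0$ below. They do not depend on $h$, $\epsilon$ or $\kappa$. We assume that $h\le1$ is below a threshold with the same dependence. Standard interpolation and inverse estimates [4] are used freely.

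## 2. Approximation Scheme and Space-Time Meshes

We consider the problem of minimizing $\mathcal G(y)+\mathcal H(u)$ over a closed convex set of controls $u\in L^2(Q_U)$, where $Q_U=\Omega_U\times(0,T)$, subject to
$$y_t-\operatorname{div}(A\nabla y)=f+Bu\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0 .$$
Here $A\in L^\infty(Q)^{n\times n}$ is uniformly positive definite, $f\in L^2(Q)$, $y_0\in L^2(\Omega)$, and $B:L^2(Q_U)\to L^2(Q)$ is bounded and linear.

Let $T^h$ be a conforming, shape regular partition of $Q$ into simplices $\tau$ with diameters $h_\tau\le h$. Put $\underline h=\min h_\tau$. The mesh is *quasi-uniform* if $\underline h\ge\gamma h$. Let $W^h$ be the space of continuous piecewise polynomials of degree $m\ge1$ vanishing on $\partial\Omega\times[0,T]$, and let $I_h$ be the Lagrange interpolation operator. Set
$$\mathcal A(v,w)=\int_Q(v_tw+A\nabla v\cdot\nabla w)+\int_\Omega v(0)w(0).$$
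The discrete state of [8] is the function $y_h\in W^h$ satisfying
$$\mathcal A(y_h,w)=F(w):=(f+Bu,w)+\int_\Omega y_0\,w(0)\qquad\forall w\in W^h.\tag{2.1}$$
Integration in time gives
$$\mathcal A(v,v)\ge c|||v|||^2,\qquad |||v|||^2:=\|\nabla v\|^2+\|v(0)\|_\Omega^2+\|v(T)\|_\Omega^2,\tag{2.2}$$
so (2.1) is uniquely solvable. For $g\in L^2(Q)$ define $S_hg\in W^h$ by $\mathcal A(S_hg,w)=(g,w)$ for all $w\in W^h$. The quantity to be estimated is
$$\Lambda_h(s,d)=\sup\{\|S_hg\|_{(0,s-d)}:\ \|g\|=1,\ g=0\text{ for }t<s\},\qquad 0\le d<s<T .$$

**Layered meshes.** A quasi-uniform mesh is *layered* if there are levels $0=t_0<t_1<\dots<t_N=T$ such that the vertices of each element lie on two consecutive levels. Then $t_{j+1}-t_j\simeq h$. The usual subdivisions of a grid of cubes or prisms without added vertices are layered.

**Unlayered meshes.** A mesh is *unlayered* if the following holds. For every $x\in\Omega$ and every interval $J\subset(0,T)$ of length $\gamma h$, there is a ball $\omega\subset\Omega$ of radius $\gamma h$, centred within $Mh$ of $x$, such that $\omega\times J$ lies in a single element.

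A quasi-uniform mesh is unlayered, for small $\gamma$, if its interior faces make angles bounded away from zero with the planes $t=\mathrm{const}$. Indeed, boundedly many faces are near $\{x\}\times J$, and each excludes only the centres in a strip of width $C\gamma h$. To obtain such a mesh, colour the vertices of each interior level of a layered mesh with boundedly many colours, so that neighbours differ. Then move them in time by small multiples of $h$ according to their colour.

Quasi-uniformity is not part of the definition. Any shape regular local refinement that leaves the cylinders $\omega\times J$ uncut is allowed.

**Corrugated meshes.** Start from a layered reference mesh. Move each vertex of each interior level in the $t$ direction by at most $\epsilon h$, where $h\le\epsilon\le\epsilon_0$. We take $h$ to bound the diameters in both meshes. The piecewise affine map from the reference mesh onto the new mesh is
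$$\Phi(x,t)=(x,t+\zeta(x,t)),\qquad |\zeta|\le\epsilon h,\qquad |\nabla\zeta|+|\zeta_t|\le C\epsilon .$$
We fix $\epsilon_0\le1$ so small that $C\epsilon_0\le1/2$. The new mesh is *$\epsilon$-corrugated* if, within distance $Mh$ of each point of each interior level, some face of that level has two vertices whose displacements differ by at least $\gamma\epsilon h$. For example, one may choose in each interior level a maximal set of pairwise non-adjacent vertices and lift them by $\epsilon h$.

The upper estimate uses only two properties of the mesh. Let $\epsilon,\kappa\in(0,1]$ satisfy $\epsilon\kappa\ge h$, and let $J_\tau$ be the projection of $\tau$ onto the time axis.

**(H1)** For every element $\tau$ and every smooth function $\psi=\psi(t)$,
$$\|\nabla I_h\psi\|_{\infty,\tau}\le C_0\,\epsilon\, h_\tau^m\|\psi^{(m+1)}\|_{\infty,J_\tau}.$$

**(H2)** For every $v\in W^h$ and every interval $J\subset(0,T)$ with $|J|\le\gamma h$,
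$$\|v-\Pi_Jv\|_J\le C_0\,\kappa\,\|\nabla v\|_{J^*}.$$

We put
$$\ell=\max\big\{\kappa^2,\ (\epsilon^{2m+2}\kappa^{2m})^{1/(2m+1)}\big\}.\tag{2.3}$$
Since $\ell\cdot\ell^{2m+1}\ge(\epsilon\kappa)^{2m+2}$, we have $h\le\epsilon\kappa\le\ell\le1$.

**Lemma 2.1.** *Conditions (H1) and (H2) hold with $(\epsilon,\kappa)=(h,1)$ on layered meshes, with $(1,h)$ on unlayered meshes, and, if $m=1$, with $(\epsilon,h/\epsilon)$ on $\epsilon$-corrugated meshes. In these cases $\epsilon\kappa=h$, and (2.3) gives the values in the table of Section 1.*

*Proof.* On every mesh, (H1) holds with $\epsilon=1$ because $\nabla I_h\psi=\nabla(I_h\psi-\psi)$. Also, (H2) holds with $\kappa=1$ by Poincaré's inequality.

On a layered mesh the Lagrange nodes of an element take only $m+1$ values of $t$. Hence $I_h\psi$ is a function of $t$, and $\nabla I_h\psi=0$.

On an unlayered mesh, $z=v-\Pi_Jv$ vanishes on each cylinder $\omega\times J$ that lies in one element. Let $\Omega_x$ be the intersection of $\Omega$ with the ball of radius $(M+1)h$ about $x$. This convex set has diameter at most $Ch$, and $z(t)$ vanishes on a subset of measure at least $ch^n$. Poincaré's inequality in the form [5, (7.45)] then gives
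$$\|z\|_{\Omega_x\times J}\le Ch\|\nabla z\|_{\Omega_x\times J}\le Ch\|\nabla v\|_{\Omega_x\times J}.$$
Summing the squares over a maximal $h$-separated set of points $x$ proves (H2).

Now let the mesh be corrugated and $m=1$. In (H1) we may subtract an affine function from $\psi$, and so assume that $b:=\|\psi'\|_{\infty,J_\tau}\le h_\tau\|\psi''\|_{\infty,J_\tau}$. The values of $z=I_h\psi$ at two vertices of $\tau$ from the same level differ by at most $2\epsilon hb$. So $z\circ\Phi$ is within $2\epsilon hb$ of an affine function of $t$ on the reference element, and $|\nabla(z\circ\Phi)|\le C\epsilon b$. Moreover $|z_t|\le Cb$. The identity
$$\nabla(z\circ\Phi)=(\nabla z)\circ\Phi+(z_t\circ\Phi)\nabla\zeta\tag{2.4}$$
now yields (H1).

For (H2), call a face *steep* if its extent in time is at least $c\epsilon h$. For small $c$ this includes all faces with vertices from two levels, and the faces in the definition of corrugation. The normal $(n_x,n_t)$ of a steep face satisfies $|n_t|\le C\epsilon^{-1}|n_x|$. The jump of the space-time gradient of $v$ is parallel to the normal. Therefore $|[v_t]|\le C\epsilon^{-1}|[\nabla v]|$ on steep faces.

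An interior face that is not steep belongs to a level. Its two elements can be joined by a chain of boundedly many elements that crosses only steep faces. One travels in the lower slab to a nearby steep face of that level, crosses it, and returns in the upper slab. Since the reference slabs are convex, generic straight segments provide these paths. Thus on every interior face
$$|[v_t]|\le C\epsilon^{-1}\sum_{\tau\text{ in the chain}}\big|\nabla v|_\tau\big| .$$
If the face meets $\Omega\times J$, its chain lies in $\Omega\times J^*$. For almost every $x$, the function $v(x,\cdot)$ has boundedly many kinks in $J$. Its $L^2(J)$ distance from the affine functions is therefore at most $Ch^{3/2}\sum|[v_t]|$. Squaring and integrating in $x$ gives (H2) with $\kappa=h/\epsilon$. ∎

## 3. Upper Estimates for the Influence of Future Data

In this section we assume (H1) and (H2), but not quasi-uniformity. For $L\ge h$ and $s\in\mathbb R$ let
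$$\chi(t)=e^{-(t-s)/L},\qquad \|v\|_\chi^2=\int_Q\chi v^2,\qquad D_r^2=\sum_\tau h_\tau^{2r}\int_\tau\chi\,|\partial_t^rv|^2 .$$
The first lemma shows that the spatial gradient controls the rapid variation of a discrete function in time.

**Lemma 3.1.** *For $v\in W^h$, $h\le\rho\le L$ and $0\le r\le m$,*
$$D_r\le C\Big((h/\rho)^r\|v\|_\chi+(\rho/h)^{m+1-r}\kappa\,\|\nabla v\|_\chi\Big).$$

*Proof.* If $\rho>T$, then $(\rho/h)^{m+1-r}\kappa\ge T$. In this case the claim follows from the inverse and Poincaré inequalities.

Otherwise divide $(0,T)$ into equal blocks $J$ of length between $\rho$ and $2\rho$. Divide each block into $N\simeq\rho/h$ equal cells $I_1,\dots,I_N$ of length $k\in[\gamma h/4,\gamma h/2]$. Regard $q_i=\Pi_{I_i}v$ as a polynomial on the whole time axis with values in $L^2(\Omega)$, and let $q=q_i$ on $I_i$. Put
$$g_i=\|v-\Pi_{I_i\cup I_{i+1}}v\|_{I_i\cup I_{i+1}},\qquad G^2=\sum_{i=1}^{N-1}g_i^2 .$$
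By (H2), $G\le C\kappa\|\nabla v\|_{J^*}$. Comparison of $q_i$ and $q_{i+1}$ with $\Pi_{I_i\cup I_{i+1}}v$ shows that $\|q_{i+1}-q_i\|_{I_i}\le Cg_i$ and $\|v-q\|_J\le CG$.

A polynomial $p$ of degree at most $m$ satisfies $k^r\|\partial_t^rp\|_{I_j}\le CN^{m-r}\|p\|_{I_i}$ for all $i,j\le N$. Writing $q_j-q_1$ as a telescoping sum, we get
$$k^r\|\partial_t^r(q_j-q_1)\|_{I_j}\le CN^{m-r+1/2}G .$$
Hence $k^r\|\partial_t^r(q-q_1)\|_J\le CN^{m+1-r}G$, where derivatives are taken cell by cell. The case $r=0$ and the inverse inequality on $J$ give
$$k^r\|\partial_t^rq_1\|_J\le CN^{-r}\|q_1\|_J\le CN^{-r}\big(\|v\|_J+N^{m+1}G\big).$$
Together these show that
$$k^r\|\partial_t^rq\|_J+\|v-q\|_J\le C\big(N^{-r}\|v\|_J+N^{m+1-r}G\big).\tag{3.1}$$

Each element $\tau$ contains a cylinder $\tau'$, with radius and height comparable to $h_\tau$, whose time interval lies in one cell. On $\tau'$ the function $v-q$ is a polynomial in $t$. Therefore
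$$h_\tau^r\|\partial_t^rv\|_\tau\le Ch_\tau^r\|\partial_t^rv\|_{\tau'}\le C\big(k^r\|\partial_t^rq\|_{\tau'}+\|v-q\|_{\tau'}\big).$$
The cylinders are disjoint, the intervals $J^*$ have bounded overlap, and $\chi$ varies by a bounded factor on each $J^*$. We square, multiply by the weight, sum over the elements and apply (3.1). ∎

**Lemma 3.2.** *There are $R\ge1$ and $c>0$ such that, for all $L\ge R\ell$ and $v\in W^h$,*
$$\mathcal A\big(v,I_h(\chi v)\big)\ge c\big(L^{-1}\|v\|_\chi^2+\|\nabla v\|_\chi^2\big).$$

*Proof.* Put $X=L^{-1/2}\|v\|_\chi$ and $Y=\|\nabla v\|_\chi$. Integration by parts in time produces nonnegative boundary terms and the term $X^2/2$. Thus
$$\mathcal A(v,\chi v)\ge c_1(X^2+Y^2).\tag{3.2}$$
It remains to estimate $\mathcal A(v,e)$, where $e=\chi v-I_h(\chi v)$.

Fix $\tau$ and a point $(x_\tau,t_\tau)\in\tau$, and let $\chi_\tau=\chi(t_\tau)$. Extend the polynomial $v|_\tau$ beyond $\tau$, and write it as $v_0+v_1$ with $v_0(t)=v|_\tau(x_\tau,t)$. Equivalence of norms for polynomials gives
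$$\|v_1\|_{\infty,\tau}\le Ch_\tau\|\nabla v\|_{\infty,\tau},\qquad \|v_0^{(r)}\|_{\infty,J_\tau}\le C\|\partial_t^rv\|_{\infty,\tau}.$$
We split $e=e_0+e_1$, where $e_0=(1-I_h)(\chi v_0)$ and $e_1=(1-I_h)((\chi-\chi_\tau)v_1)$. Since $|\chi-\chi_\tau|\le C\chi_\tau h/L$ on $\tau$,
$$h_\tau^{-1}\|e_1\|_{\infty,\tau}+\|\nabla e_1\|_{\infty,\tau}\le C\chi_\tau(h/L)\|\nabla v\|_{\infty,\tau}.$$
For $e_0$ we use the interpolation estimate, (H1), and Leibniz's rule with $v_0^{(m+1)}=0$:
$$h_\tau^{-1}\|e_0\|_{\infty,\tau}+\epsilon^{-1}\|\nabla e_0\|_{\infty,\tau}\le Ch_\tau^m\|(\chi v_0)^{(m+1)}\|_{\infty,J_\tau}\le \frac{C\chi_\tau}{L}\sum_{r=0}^m\Big(\frac hL\Big)^{m-r}h_\tau^r\|\partial_t^rv\|_{\infty,\tau}.$$

By inverse inequalities, the contribution of $\tau$ to $\int_Qv_te+\int_\Omega v(0)e(0)$ is at most $Ch_\tau^{-1}|\tau|^{1/2}\|v\|_\tau\|e\|_{\infty,\tau}$. Set $E=\sum_{r=0}^m(h/L)^{m-r}D_r$. Summation over the elements yields
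$$|\mathcal A(v,e)|\le CX\big(L^{-1/2}E+hL^{-1/2}Y\big)+CY\big(\epsilon L^{-1}E+hL^{-1}Y\big).\tag{3.3}$$
Here $hL^{-1}\le R^{-1}$ and $hL^{-1/2}\le\kappa L^{-1/2}\le R^{-1/2}$. For $h\le\rho\le L$, Lemma 3.1 gives
$$E\le C\big((h/\rho)^mL^{1/2}X+(\rho\kappa/h)Y\big).$$

We use this bound at two different scales. Let $0<\delta<1$ and $R\ge1/\delta$. The choice $\rho=h/\delta$ gives
$$L^{-1/2}E\le C\big(\delta^mX+\delta^{-1}R^{-1/2}Y\big).$$
The choice $\rho=\delta hL/(\epsilon\kappa)$ lies in $[h,L]$ because $h\le\epsilon\kappa\le\ell$. Since $\epsilon^{m+1}\kappa^m\le\ell^{m+1/2}$, it gives
$$\epsilon L^{-1}E\le C\big(\delta^{-m}\epsilon^{m+1}\kappa^mL^{-m-1/2}X+\delta Y\big)\le C\big(\delta^{-m}R^{-1/2}X+\delta Y\big).$$
Substitution in (3.3) shows that
$$|\mathcal A(v,e)|\le C(\delta+\delta^{-m}R^{-1/2})(X^2+Y^2).$$
We choose first $\delta$ and then $R$ so that the factor is at most $c_1/2$. The lemma follows from (3.2). ∎

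**Theorem 3.1.** *Assume (H1) and (H2), and let $\ell$ be given by (2.3). Then*
$$\Lambda_h(s,d)\le C\ell\,e^{-cd/\ell},\qquad 0\le d<s<T .$$

*Proof.* Take $L=R\ell$, and let $v=S_hg$ with $g=0$ for $t<s$. Since $\|I_h(\chi v)\|_\tau\le C\chi_\tau\|v\|_\tau$, Lemma 3.2 gives
$$cL^{-1}\|v\|_\chi^2\le(g,I_h(\chi v))\le C\|g\|_\chi\|v\|_\chi .$$
Finally, $\|g\|_\chi\le\|g\|$ and $\|v\|_{(0,s-d)}\le e^{-d/(2L)}\|v\|_\chi$. ∎

## 4. Lower Estimates for the Influence of Future Data

In this section the mesh is quasi-uniform and falls under one of the three cases of Lemma 2.1, so that $\epsilon\kappa=h$. Let $T/4\le s\le3T/4$. We shall show that coercivity forces a response while a source is acting, and that this response cannot be built up in a time much shorter than $\ell$.

Fix $\phi\in C_0^\infty(\Omega)$ with $\|\phi\|_\Omega=1$. For $0<\delta\le\min\{1,T/16\}$ put
$$I^+=(s,s+\delta\ell),\qquad I^-=(s-2\delta\ell,s-\delta\ell),\qquad J=(s-2\delta\ell,s+\delta\ell).$$
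We call a pair $f^\pm$ *admissible* if
$$f^\pm=0\text{ outside }\Omega\times I^\pm,\qquad |f^\pm|\le C/(\delta\ell),\qquad (f^+,\phi)=1 .$$
Here and below, constants do not depend on $\delta$. Given such a pair, let $L=R\ell$ and
$$v=S_hf^+,\qquad \mu=(f^+,v),\qquad Z=\ell^{-1/2}\|v\|_\chi+\|\nabla v\|_\chi .$$
We have $\chi\simeq1$ on $J^*$, and Lemma 3.2 gives
$$Z^2\le C\,(f^+,I_h(\chi v)).\tag{4.1}$$

**Lemma 4.1.** *There is $c_0>0$ such that $\mu\ge c_0$ for every admissible pair.*

*Proof.* The function $w=I_h\phi$ satisfies $|w-\phi|\le Ch$ and $|w_t|+|\nabla w|\le C$. Since $\|f^+\|_{L^1(Q)}\le C$, we have for small $h$
$$\tfrac12\le(f^+,w)=\mathcal A(v,w)=\int_\Omega v(T)w(T)+\int_Q(-vw_t+A\nabla v\cdot\nabla w)\le C|||v|||.$$
By (2.2), $\mu=\mathcal A(v,v)\ge c|||v|||^2$. ∎

The next lemma treats the regime in which the sawtooth mode survives over many layers.

**Lemma 4.2.** *There is $\delta_1>0$ with the following property. If $\kappa^2>h/\delta_1^2$, then for $\delta=\delta_1$ some admissible pair satisfies $(f^-,v)\ge c_0/2$.*

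*Proof.* Let $\delta$ be small and $\kappa^2>h/\delta^2$. Then the mesh is layered or corrugated, and
$$\ell=\kappa^2=(h/\epsilon)^2,\qquad h\le\delta^2\ell\le\delta^2 .$$
In the layered case let $\Phi$ be the identity. Write $\hat v=v\circ\Phi$, and similarly for other functions. A change of variables gives $\int_Qv_tw=\int_Q\hat v_t\hat w$. By (2.4) and the inverse inequality, on corresponding elements $\hat\tau$ and $\tau$,
$$\|\nabla\hat v\|_{\hat\tau}\le C\big(\|\nabla v\|_\tau+\ell^{-1/2}\|v\|_\tau\big).\tag{4.2}$$
The same holds with the roles of the two meshes exchanged.

We first construct the sources. For even $j$, let $g_j$ vanish outside $(t_j,t_{j+1})$. On that interval let it be the polynomial of degree at most $m$ such that $\int g_jp=p(t_j)$ for all polynomials $p$ of degree at most $m$. Then $|g_j|\le C/h$.

Let $\mathcal J^\pm$ be the set of even $j$ with $(t_j-2h,t_j+2h)\subset I^\pm$. Its cardinality is comparable to $\delta\ell/h$. Let $g^\pm$ be the mean of the $g_j$ over $\mathcal J^\pm$, and define $f^\pm$ by
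$$(f^\pm,w)=\int_Q\phi\,g^\pm\hat w\qquad\forall w\in L^2(Q).$$
This pair is admissible.

On the elements meeting $\Omega\times I^+$ we have $|\chi-1|\le C\delta$. Hence (4.1) gives
$$Z^2\le C\mu+C\|f^+\|\,\delta\,\ell^{1/2}Z\le C\mu+C\delta^{1/2}Z .$$
Together with Lemma 4.1 this implies
$$1+Z\le C\mu.\tag{4.3}$$

Next let $V(t)=\int_\Omega\hat v(t)\phi$. Let $V_h$ be its continuous interpolant of degree $m$ at equidistant points of each $[t_j,t_{j+1}]$. We claim that
$$\|V-V_h\|_{L^2(t_j,t_{j+1})}\le Ch\|\nabla\hat v\|_{(t_j,t_{j+1})}.\tag{4.4}$$
On each element of the slab, $\hat v$ is within $Ch\|\nabla\hat v\|_{\infty,\hat\tau}$ of a polynomial in $t$, as in the proof of Lemma 3.2. A face shared by two elements of the slab reaches from $t_j$ to $t_{j+1}$. By continuity of $\hat v$, the two polynomials differ on $[t_j,t_{j+1}]$ by at most the sum of these bounds.

For almost every $x$, the segment $\{x\}\times(t_j,t_{j+1})$ passes through boundedly many elements, and consecutive ones share a face. So $\hat v(x,\cdot)$ is within $Ch\max|\nabla\hat v|$ of a single polynomial, the maximum being taken over these elements. The same bound then holds for its distance from its interpolant. Squaring, integrating in $x$ and using the inverse inequality proves (4.4).

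By (4.2) and (4.4), the $L^2$ norm of $V-V_h$ over the slabs contained in $J$ is at most $ChZ$. Consequently
$$\Big|(f^\pm,v)-\frac1{\#\mathcal J^\pm}\sum_{j\in\mathcal J^\pm}V(t_j)\Big|\le C(\delta\ell)^{-1/2}hZ\le C\delta^{1/2}Z.\tag{4.5}$$

We now compare the values of $V$ on even levels. Let $\sigma$ be the continuous function with $\sigma(0)=1$ that equals, up to sign, the shifted Legendre polynomial of degree $m$ on each slab. Then $|\sigma|\le1$, $\sigma(t_j)=1$ for even $j$, and $\sigma$ is orthogonal to $V_h'$ on each slab.

For $a\in\mathcal J^-$ and $b\in\mathcal J^+$, let $\psi=1-\sigma$ on $[t_a,t_b]$ and $\psi=0$ elsewhere. This function is continuous and vanishes on all even levels. Therefore
$$\int V_h'\psi=V(t_b)-V(t_a),\qquad \int g^+\psi=0,\qquad |\psi'|\le C/h .$$
Choose $w\in W^h$ so that $\hat w$ is the interpolant of $\phi\psi$ on the reference mesh. On each element $\psi$ is a polynomial of degree at most $m$ in $t$. It follows that $|\hat w-\phi\psi|\le Ch$ and $|\nabla\hat w|\le C$. By the reversed form of (4.2), $|\nabla w|\le C\ell^{-1/2}$. The support of $w$ has measure at most $C\delta\ell$, and $w(0)=0$.

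The equation $\mathcal A(v,w)=(f^+,w)$ can be written as
$$V(t_b)-V(t_a)=\int(V-V_h)\psi'-\int_Q\hat v_t(\hat w-\phi\psi)-\int_QA\nabla v\cdot\nabla w+\int_Q\phi g^+(\hat w-\phi\psi).$$
The four terms on the right are bounded, in order, by
$$C(\delta\ell)^{1/2}Z,\qquad C\delta^{1/2}\ell Z,\qquad C\delta^{1/2}Z,\qquad Ch .$$
For the second we used the inverse inequality. We average over $a$ and $b$ and apply (4.5) and (4.3). The result is
$$|(f^+-f^-,v)|\le C\delta^{1/2}(1+Z)\le C\delta^{1/2}\mu .$$
Choose $\delta_1$ so that $C\delta_1^{1/2}\le1/2$. Then $(f^-,v)\ge\mu/2\ge c_0/2$. ∎

In the remaining regime the discrete state is smooth in time on the scale $\ell$.

**Lemma 4.3.** *For every $\Gamma\ge1$ there is $\delta_2>0$ with the following property. If $\kappa^2\le\Gamma h$, then for $\delta=\delta_2$ some admissible pair satisfies $(f^-,v)\ge c_0/2$.*

*Proof.* Take $f^\pm=\phi/(\delta\ell)$ on $\Omega\times I^\pm$, and zero elsewhere. In this proof the constants $C$ may depend on $\Gamma$.

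Since $\epsilon\kappa=h$, either alternative in (2.3) gives $\ell^{2m+1}\kappa^2\le(\Gamma h)^{2m+2}$. That is, $(\ell/h)^m\kappa\le Ch\ell^{-1/2}$. Lemma 3.1 with $r=1$ and $\rho=\ell$, together with quasi-uniformity, now yields
$$\|v_t\|_\chi\le Ch^{-1}D_1\le C\ell^{-1/2}Z .$$
We apply the Sobolev inequality in time on an interval of length comparable to $\ell$ that contains $J^*$. It gives $\|v(t)\|_\Omega\le CZ$ for $t\in J^*$. For $t\in I^+$, the inverse inequality then shows that
$$\|I_h(\chi v)(t)\|_\Omega\le Ch^{-1/2}\|v\|_{(t-h,t+h)}\le CZ .$$
Hence (4.1) implies $Z\le C$. It follows that
$$|(f^+-f^-,v)|\le|J|^{1/2}\|v_t\|_J\le C\delta^{1/2}.$$
Choose $\delta_2$ so that the right side is at most $c_0/2$, and apply Lemma 4.1. ∎

**Theorem 4.1.** *Let the mesh be quasi-uniform. Suppose that it is layered or unlayered, or that it is $\epsilon$-corrugated and $m=1$. Let $\ell$ be as in Lemma 2.1. Then there is $c>0$ such that*
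$$\Lambda_h(s,d)\ge c\ell\qquad\text{for }T/4\le s\le3T/4,\quad 0\le d\le c\ell .$$

*Proof.* Take $\Gamma=\delta_1^{-2}$. Then either Lemma 4.2 or Lemma 4.3 applies. With $\delta=\delta_1$ or $\delta=\delta_2$ respectively, we obtain
$$c_0/2\le(f^-,S_hf^+)\le\Lambda_h(s,\delta\ell)\,\|f^-\|\,\|f^+\|\le C(\delta\ell)^{-1}\Lambda_h(s,\delta\ell).$$
Since $\Lambda_h(s,d)$ is nonincreasing in $d$, the theorem follows. ∎

Theorem 4.1 limits every marching procedure. Suppose that a procedure determines $y_h$ on $(0,s-d)$ from the data on $(0,s)$, with $s$ and $d$ as in the theorem. It cannot distinguish $f^+$ from $-f^+$. Its worst error over sources of unit norm is therefore at least $c\ell$. On layered meshes this bound does not tend to zero with $h$.

## 5. A Projection Algorithm with Time Marching

We now show that a window exceeding $\ell$ by a logarithmic factor is sufficient. Let $H>0$ and $N=\lfloor T/H\rfloor+1$. For $1\le j\le N$, let $W_j\subset W^h$ be spanned by the nodal basis functions whose nodes satisfy $(j-1)H\le t<jH$. Put $W_0=\{0\}$.

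Starting from $y^0=0$, for $j=1,\dots,N$ find $z^j\in W_{j-1}+W_j$ such that
$$\mathcal A(z^j,w)=F(w)-\mathcal A(y^{j-1},w)\quad\forall w\in W_{j-1}+W_j,\qquad\text{and set }\ y^j=y^{j-1}+z^j.\tag{5.1}$$
Each step is uniquely solvable by (2.2). This is one sweep of the overlapping block Gauss–Seidel method, with the unknowns ordered by time. Let $\|F\|_*=\sup_{0\ne w\in W^h}F(w)/|||w|||$.

**Theorem 5.1.** *Assume (H1) and (H2). There is $C_1$ such that, if $0<\eta\le1/2$ and $H\ge C_1\ell\log(1/(\eta\underline h))$, then the solution of (2.1) satisfies*
$$|||y_h-y^N|||\le\eta\|F\|_* .$$

*Proof.* We use two elementwise facts. First, $|\mathcal A(v,w)|\le C\underline h^{-2}\|v\|_{\operatorname{supp}w}\|w\|$ for $v,w\in W^h$. Second, if $w=\sum w_j$ with $w_j\in W_j$, then every partial sum has norm at most $C\|w\|$.

The residual $r^j=F-\mathcal A(y^j,\cdot)$ vanishes on $W_{j-1}+W_j$. Hence, for $j\ge2$, $\mathcal A(z^j,w)=0$ for all $w\in W_{j-1}$. We apply Lemma 3.2 to $z^j$ with $L=R\ell$ and $s=(j-1)H$. The test function $I_h(\chi z^j)$ lies in $W_{j-1}+W_j$, and only its component in $W_j$ contributes. Since $\chi\le1$ at the nodes of $W_j$, we obtain
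$$\|z^j\|_\chi^2\le C\underline h^{-2}\|z^j\|^2 .$$
Functions in $W_1+\dots+W_{j-2}$ are supported in $t\le(j-2)H+h$, where $\chi\ge ce^{H/L}$. For such functions $w$,
$$|\mathcal A(z^j,w)|\le C\underline h^{-3}e^{-H/(2L)}\|z^j\|\,\|w\|.\tag{5.2}$$

Let $w=w_1+\dots+w_j$ with $w_i\in W_i$. We have $r^j(w_j)=0$, and $r^{i+1}(w_i)=0$ for $i<j$. Therefore
$$r^j(w)=-\sum_{k=3}^j\mathcal A(z^k,w_1+\dots+w_{k-2}).$$
Put $\Theta=\max_j|||y^j|||$. Then $\|z^k\|\le C\Theta$, and $N\le C/\underline h$. So (5.2) gives
$$|r^j(w)|\le\beta\,\Theta\,|||w|||,\qquad \beta=C\underline h^{-4}e^{-H/(2L)}.$$
Since $y^j\in W_1+\dots+W_j$, we may take $w=y^j$:
$$c|||y^j|||^2\le F(y^j)-r^j(y^j)\le(\|F\|_*+\beta\Theta)\,|||y^j|||.$$
For large $C_1$ we have $\beta\le c/2$, and hence $\Theta\le C\|F\|_*$. Finally, $\mathcal A(y_h-y^N,w)=r^N(w)$ for all $w\in W^h$. By (2.2), $|||y_h-y^N|||\le C\beta\|F\|_*$. Increasing $C_1$ makes $C\beta\le\eta$. ∎

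Each unknown belongs to at most two windows. Suppose that $m=1$, the mesh is $h^{1/2}$-corrugated, and $\eta$ is a fixed power of $h$. Then the windows can be chosen to contain $O(|\log h|)$ element layers, that is, $O(h^{-n}|\log h|)$ unknowns. One backward Euler step has $O(h^{-n})$ unknowns. Corrugation changes neither the Galerkin formulation nor the dimension of $W^h$.

We return to the control problem. Let $K^h$ be a nonempty closed convex set in a finite element space of controls, whose mesh need not be related to $T^h$. Let $P_{K^h}$ be the $L^2(Q_U)$ projection onto $K^h$, and let $u_h$ minimize $\mathcal G(y_h(u))+\mathcal H(u)$ over $K^h$.

The co-state $p_h(u)\in W^h$ solves $\mathcal A(w,p_h)=(\mathcal G'(y_h(u)),w)$ for all $w\in W^h$. Integration by parts gives
$$\mathcal A(w,p)=\int_Q(-p_tw+A^{\mathsf T}\nabla p\cdot\nabla w)+\int_\Omega p(T)w(T).$$
Conditions (H1) and (H2) are invariant under time reversal. So Theorem 5.1 also holds for the co-state, with a backward sweep.

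We modify the projected gradient algorithm of [8] as follows. Given $u^k$, compute $\tilde y^k$ by one forward sweep. Compute $\tilde p^k$ by one backward sweep with right side $\mathcal G'(\tilde y^k)$. Then set
$$u^{k+1}=P_{K^h}\big(u^k-\varrho\,(\mathcal H'(u^k)+B^*\tilde p^k)\big).\tag{5.3}$$

**Theorem 5.2.** *Assume (H1) and (H2). Let $\mathcal G$ be convex on $L^2(Q)$ and $\mathcal H$ strongly convex on $L^2(Q_U)$, both with Lipschitz derivatives. There are $\varrho>0$, $\eta_0>0$ and $\theta<1$, independent of the meshes, with the following property. If $\eta\le\eta_0$ and $H$ is chosen as in Theorem 5.1, then*
$$\|u^k-u_h\|_{Q_U}\le\theta^k\|u^0-u_h\|_{Q_U}+C\eta\,(1+\|u_h\|_{Q_U}).$$

*Proof.* By (2.2), $S_h$ is bounded on $L^2(Q)$ uniformly in the mesh. The reduced gradient $u\mapsto\mathcal H'(u)+B^*p_h(u)$ is therefore strongly monotone and Lipschitz, with mesh independent constants. For small $\varrho$, the iteration (5.3) with exact co-states is a contraction with a factor $\theta_0<1$, and its fixed point is $u_h$.

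Two applications of Theorem 5.1 give $\|\tilde p^k-p_h(u^k)\|\le C\eta(1+\|u^k\|_{Q_U})$. Since $P_{K^h}$ is nonexpansive,
$$\|u^{k+1}-u_h\|_{Q_U}\le(\theta_0+C\eta)\|u^k-u_h\|_{Q_U}+C\eta(1+\|u_h\|_{Q_U}).$$
Choose $\eta_0\le1/2$ with $\theta:=\theta_0+C\eta_0<1$ and sum the geometric series. ∎
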